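\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}_n(\gamma)}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On Proper Prediction under Misspecification:\\
  A Short Proof of the Linearity Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We revisit the theorem of Marsden, Duchi, and Valiant that bounds the risk
  of proper prediction in a misspecified model from below by a ``linearity
  constant'' of the loss. We give a short proof, based on averaging two risks
  and the Cauchy--Schwarz inequality, which also improves the curvature term
  of the bound. The theorem as printed omits two hypotheses that its proof
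  uses, on the dimension and on the sample size, and we show that it is false
  without either. Under both, our argument gives the bound with leading
  constant $1/10$; the original argument, once two numerical slips are
  corrected, gives at most $1/16$. One further calculation recovers the
  printed constant $1/4$ when the expected number of informative
  observations exceeds an absolute constant.
\end{abstract}

\section{Introduction}

Suppose a forecaster must predict a target $y$ from covariates $x$ using a
member of a parametric family $\{p_\theta(y \mid x)\}$, and the family is
slightly wrong. Marsden, Duchi, and Valiant~\cite{MDV} showed that this can
be expensive. If the loss has a stretch with large slope and little
curvature, a small amount of contamination slows every such \emph{proper}
forecaster to the rate $1/\sqrt{n}$ over a long range of sample sizes. Our
purpose is to give a simple, self-contained proof of their result.

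To fix the setting, let $\mathcal{X}$ and $\Theta$ be the Euclidean balls of
radii $R, B > 0$ about the origin of $\R^d$. Predicting
$p_\theta(\cdot \mid x)$ when the target is $y \in \mathcal{Y}$ costs
$\ell(\theta^T x, y)$, where $\ell$ is convex and twice differentiable in its
first argument. Primes denote derivatives in that argument. The excess risk
of $\theta$ under a distribution $P$ on $\mathcal{X} \times \mathcal{Y}$ is
\[
  \ex_P(\theta) := \sup_{\theta' \in \Theta}
  \E_P\big[\ell(\theta^T X, Y) - \ell(\theta'^T X, Y)\big].
\]
Call a distribution \emph{well-specified} if $Y \mid X$ follows $p_\theta$
for some $\theta \in \Theta$. As in~\cite{MDV}, the marginal of $X$ is
arbitrary.

\begin{definition}[\cite{MDV}]
  For $\gamma \in [0,1]$, the \emph{proper minimax risk} is
  \[
    \M := \inf_{\widehat\theta} \sup_P \E_{P^n}\big[\ex_P(\widehat\theta)\big].
  \]
  Here $\widehat\theta$ ranges over $\Theta$-valued estimators based on $n$
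  i.i.d.\ observations, and $P$ over distributions within total variation
  distance $\gamma$ of a well-specified one.
\end{definition}

The original proof bounds $\M$ using two hard distributions. It introduces a
separation functional, estimates it by a case analysis over the parameter
space, bounds a KL divergence, transfers both estimates through a mixing
lemma, and finally resolves an implicit constraint on the step size. We keep
the two distributions and replace the analysis by two observations. First,
the average of the two risks has an explicit minimizer, and each risk
separately drops below that minimum value. The two excess risks therefore
have a large \emph{sum} at every parameter. Second, all that distinguishes the
two samples is a sequence of slightly biased coin flips. This gives the lower
bound up to its leading constant (Appendix~\ref{sec:short}).
Appendix~\ref{sec:constant} serves only to raise that constant to $1/4$.

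\subsection{Related Work}

The three-atom construction behind these bounds is due to Hazan, Koren, and
Levy~\cite[Sec.~3.2]{HKL}, who treat logistic regression with $\gamma = 1$.
Marsden et al.~\cite{MDV} extend it to convex losses, and to $\gamma < 1$ by
placing the remaining mass at $x = 0$. Our distributions are theirs in
rotated coordinates, and theirs is the only earlier proof of the general
bound that we know. Improper predictors escape such bounds~\cite{FKLMS, MG}.

Our tools are classical. Comparing two optimization problems through the sum
of their excess risks appears in Agarwal et al.~\cite{ABRW}, and in the proof
of the well-specified lower bound in~\cite{MDV}. The two-point method and the
Cauchy--Schwarz bound on total variation are Le Cam's~\cite{LeCam}; see
also~\cite[Ch.~2]{Tsybakov}. The posterior calculation in
Appendix~\ref{sec:constant} is of the kind used for a bounded normal
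mean~\cite{CS}.

\section{Instability of Proper Prediction}

We first state the bound, and then use logistic regression to illustrate it
and to show that its hypotheses are needed.

\subsection{Main lower bound}

Call a triple $(y, t, \delta)$ \emph{admissible} if $\delta > 0$,
$t^2 + \delta^2 \le R^2B^2/2$, and $\ell'(t,y) \neq 0$. Its slope and
curvature are
\[
  g := |\ell'(t,y)| \qquad \text{and} \qquad
  H := \sup_{|v| \le \delta} \ell''(t+v, y),
\]
and we read $g/0$ as $\infty$. Its weight $q$ is the supremum of the numbers
$q \in [0,1)$ for which some $\alpha \in [-1,1]$ and $y_0 \in \mathcal{Y}$
satisfy
\begin{equation}
  \label{eqn:balance}
  q\, \ell'(t,y) + (1-q)\, \alpha\, \ell'(\alpha t, y_0) = 0.
\end{equation}
Solving for $q$ gives the definition in~\cite{MDV}. In this notation,
\cite[Theorem~1]{MDV} asserts that
\begin{equation}
  \label{eqn:printed}
  \M \ge \frac{\Lin}{4\sqrt{n}}, \qquad
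  \Lin := \sup_{\text{admissible } (y,t,\delta)}
  g \min\Big\{\delta\sqrt{\gamma q},\ \frac{g\, q}{H\sqrt{2n}}\Big\}.
\end{equation}
The proof there uses two orthogonal vectors, so that $d \ge 2$, and takes $n$
large enough that $n\gamma q \ge 3/2$. Neither condition appears in the
statement, and Examples~\ref{ex:small} and~\ref{ex:one} show
that~\eqref{eqn:printed} is false without conditions of this kind. The
product $n \gamma q$ is the expected number of informative observations.

We prove the bound with the factor $q$ removed from the second term, that is,
for the larger quantity
\[
  \Lambda := g \min\Big\{\delta\sqrt{\gamma q},\ \frac{g}{H\sqrt{2n}}\Big\}.
\]
The proof of the following theorem is in Appendix~\ref{sec:proof}.

\begin{theorem}
  \label{thm:main}
  Let $d \ge 2$, and let $(y,t,\delta)$ be admissible with $\gamma q > 0$.
  \begin{enumerate}
  \item[(i)] For every $n \ge 1$, with $\eps = \min\{1, (2n\gamma q)^{-1/2}\}$,
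    \[
      \M \ge \frac{\gamma q\, \eps g}{7} \min\Big\{\delta, \frac{\eps g}{H}\Big\}.
    \]
    In particular, $\M \ge \Lambda/(10\sqrt{n})$ whenever $n \gamma q \ge 1/2$.
  \item[(ii)] There is an absolute constant $N_0$ such that, whenever
    $n \gamma q \ge N_0$,
    \[
      \M \ge \frac{\Lambda}{4\sqrt{n}}.
    \]
  \end{enumerate}
\end{theorem}

Since $q \le 1$, part~(ii) gives~\eqref{eqn:printed}, with its printed
constant, when the supremum runs over the triples with $n\gamma q \ge N_0$.
If the weights are bounded below by some $q_{\min} > 0$,
then~\eqref{eqn:printed} holds exactly as written for all
$n \ge N_0/(\gamma q_{\min})$.

Part~(i) alone already gives more than the argument in~\cite[App.~A]{MDV}
establishes. That argument bounds $\eps \log\frac{1+\eps}{1-\eps}$ above by
$\eps^2$, although this quantity is at least $2\eps^2$. Its form of Le Cam's
lemma also omits the factor $\frac12$ in the testing error
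$\frac12(1 - \mathrm{TV})$. With both corrected, its leading constant is at
most $\frac14 c(1-c) \le \frac1{16}$, where $c = \eps\sqrt{n\gamma q}$,
however $\eps$ is chosen.

\subsection{Examples with the logistic loss}

In this section $\mathcal{Y} = \{-1,1\}$, $\ell(s,y) = \log(1+e^{-sy})$,
$p_\theta(y \mid x) = e^{-\ell(\theta^T x, y)}$, and $b = RB$. We begin with
the principal application in~\cite{MDV}.

\begin{example}[Slow rates]
  \label{ex:logistic}
  Let $d \ge 2$ and $b \ge 1$, and take $(y,t,\delta) = (-1, 2b/3, b/5)$.
  Then $\frac12 \le g \le 1$ and $H \le e^{-7b/15}$. The choice
  $\alpha = 1/b$, $y_0 = 1$ has $\alpha\ell'(\alpha t, y_0) \le -1/(3b)$, so
  $q \ge 1/(4b)$. For $n\gamma \ge 2b$, Theorem~\ref{thm:main}(i) gives
  \[
    \M \ge \frac{1}{200}
    \min\Big\{\sqrt{\frac{\gamma b}{n}},\ \frac{e^{7b/15}}{n}\Big\}.
  \]
\end{example}

The next two examples show that no smaller leading constant would
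make~\eqref{eqn:printed} true unconditionally.

\begin{example}[Small samples]
  \label{ex:small}
  Let $0 < b = \gamma \le 1/n$. The triple $(1, 0, b/\sqrt2)$ has
  $g = q = \frac12$ and $H = \frac14$, so $\Lin \ge \gamma^{3/2}/4$. Now
  consider the estimator $\widehat\theta = 0$. By convexity,
  \[
    \ell(0,Y) - \ell(\theta^T X, Y) \le \tfrac12 Y \theta^T X \in [-b/2, b/2].
  \]
  A well-specified distribution has $|\E[Y \mid X]| \le \tanh(b/2) \le b/2$,
  so under it $\frac12 Y\theta^T X$ has mean at most $b^2/4$. Moving $\gamma$
  in total variation adds at most $b\gamma$. Hence
  \[
    \M \le \tfrac54 \gamma^2 \le 5\sqrt{n\gamma} \cdot \frac{\Lin}{\sqrt n},
  \]
  which contradicts~\eqref{eqn:printed} when $n\gamma < 1/400$.
\end{example}

\begin{example}[Dimension one]
  \label{ex:one}
  Let $d = R = \gamma = 1$ and $B \ge 2$. Hazan et al.~\cite[Sec.~4]{HKL}
  give a proper estimator whose expected excess logistic risk is
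  $O(B^3 n^{-2/3})$ under every distribution. For $n = B^{18}$ and integers
  $B \to \infty$, this is $O(B^{-9})$. The triple of
  Example~\ref{ex:logistic}, however, has $n\gamma q \to \infty$ and gives
  $\Lin/\sqrt{n} = \Omega(B^{-17/2})$.
\end{example}

\section{Discussion}

The linearity constant has a simple origin. A coin bias $\eps$ of order
$(n\gamma q)^{-1/2}$ cannot be reliably detected, and knowing its sign is
worth at least $\gamma q(\eps g u - Hu^2/2)$ for any step $0 \le u \le \delta$.
The two terms of $\Lambda$ correspond to the step being limited by $\delta$
or by the curvature.

One numerical question remains open. We have not made $N_0$ explicit, and in
the range $3/2 \le n\gamma q < N_0$ we prove the constant $1/10$ rather than
the $1/4$ claimed in~\cite{MDV}. We do not know whether $1/4$ is valid
throughout that range.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
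\label{sec:proof}

Both bounds are continuous in $q$, so it suffices to treat a $q > 0$ that
satisfies~\eqref{eqn:balance} and then let it increase to the supremum
(enlarging $N_0$ by one in part~(ii)). We may assume $H < \infty$, since the
bounds are zero otherwise. Write $\mu = \gamma q$.

\subsection{Proof of part (i)}
\label{sec:short}

\paragraph{Two distributions.}
Let $x_1 = Re_1$ and $x_2 = Re_2$. For $\eps \in (0,1]$ and
$\sigma \in \{-1,0,1\}$, define $P_\sigma$ by
\[
  (X,Y) = \begin{cases}
    (x_1, y) & \text{with probability } \mu(1+\sigma\eps)/2, \\
    (x_2, y) & \text{with probability } \mu(1-\sigma\eps)/2, \\
    (\alpha(x_1+x_2)/2,\ y_0) & \text{with probability } \gamma - \mu, \\
    (0, Y_0), \text{ where } Y_0 \sim p_0(\cdot \mid 0),
    & \text{with probability } 1-\gamma.
  \end{cases}
\]
The last component is well-specified, so each $P_\sigma$ is allowed in the
definition of $\M$. Its loss does not depend on $\theta$, and we drop it from
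the risk. As $\theta$ ranges over $\Theta$, the pair
$(s_1,s_2) = (\theta^T x_1, \theta^T x_2)$ ranges over the disc of radius
$RB$, and the risk is
\[
  r_\sigma(s_1,s_2)
  = \frac{\mu}{2}\Big[(1+\sigma\eps)\ell(s_1,y) + (1-\sigma\eps)\ell(s_2,y)\Big]
  + (\gamma-\mu)\,\ell\Big(\alpha\frac{s_1+s_2}{2}, y_0\Big).
\]
Write $\ex_\pm = r_\pm - \min r_\pm$ for the excess risks, with minima taken
over this disc.

\paragraph{No parameter is good for both.}
By~\eqref{eqn:balance}, the convex function $r_0$ has zero gradient at
$(t,t)$. With $r^\star = r_0(t,t)$, we therefore have
$r_+ + r_- = 2r_0 \ge 2r^\star$ everywhere. For $|v| \le \delta$ the point
$(t+v, t-v)$ lies in the disc, and Taylor's theorem gives
\[
  r_\sigma(t+v,t-v) \le r^\star
  + \mu\big(\sigma\eps\,\ell'(t,y)\,v + Hv^2/2\big).
\]
Take $|v| = u := \min\{\delta, \eps g/H\}$, with the sign that makes the
linear term negative. Then $\min r_\pm \le r^\star - \mu\eps g u/2$, and so
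\begin{equation}
  \label{eqn:sum}
  \ex_+(\theta) + \ex_-(\theta) \ge \mu\eps g u
  \qquad \text{for all } \theta \in \Theta.
\end{equation}

\paragraph{The samples overlap.}
Condition on the set of indices $i$ with $X_i \in \{x_1,x_2\}$, on all the
other observations, and on any randomness of the estimator. These have the
same law under $P_+$ and $P_-$, and the size $N$ of the set has mean $n\mu$.
What remains is a string $\omega \in \{\pm1\}^N$, recording $+1$ for $x_1$ and
$-1$ for $x_2$, with law $Q_\pm(\omega) = \prod_i (1 \pm \eps\omega_i)/2$. Put
$\rho = \sum_\omega \sqrt{Q_+Q_-} = (1-\eps^2)^{N/2}$. By Cauchy--Schwarz,
\[
  1 - \sum_\omega \min\{Q_+,Q_-\}
  = \frac12 \sum_\omega \big|\sqrt{Q_+}-\sqrt{Q_-}\big|
  \big(\sqrt{Q_+}+\sqrt{Q_-}\big)
  \le \sqrt{1-\rho^2} \le \eps\sqrt{N}.
\]
By~\eqref{eqn:sum} and $\ex_\pm \ge 0$, the excess risk of any estimator,
averaged over $P_+$ and $P_-$, is thus
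\[
  \frac12\, \E \sum_\omega
  \big[Q_+ \ex_+(\widehat\theta) + Q_- \ex_-(\widehat\theta)\big]
  \ge \frac{\mu\eps g u}{2}\, \E \sum_\omega \min\{Q_+,Q_-\}
  \ge \frac{\mu\eps g u}{2}\big(1 - \eps\sqrt{n\mu}\big).
\]
The stated $\eps$ has $\eps\sqrt{n\mu} \le 1/\sqrt2$, and
$\frac12(1-1/\sqrt2) > \frac17$. This proves the first claim. If
$n\mu \ge \frac12$, then $\mu\eps g u = \Lambda/\sqrt{2n}$, and the second
claim follows from $7\sqrt2 < 10$. \qed

\subsection{Proof of part (ii)}
\label{sec:constant}

We use the same distributions, but weight $\ex_+$ and $\ex_-$ by their
posterior probabilities instead of by the smaller of the two. Let
$n\mu \ge 1$ and set
\[
  c = \sqrt{8/9}, \qquad \eps = \frac{c}{\sqrt{n\mu}}, \qquad
  u = \min\Big\{\delta, \frac{3\eps g}{4H}\Big\}, \qquad
  K = \mu\eps g u = \frac{c\Lambda}{\sqrt n}.
\]
Reflecting $\theta$, $t$, and the first argument of $\ell$ if necessary,
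assume $\ell'(t,y) > 0$. Write $s_j = t + uz_j$, and define $h$ by
\[
  \ell(t+uz, y) = \ell(t,y) + gu\,\big(z + \eps h(z)\big).
\]
Then $h$ is convex and nonnegative, $h(0) = h'(0) = 0$, and $h'' \le \frac34$
on $[-1,1]$.

\paragraph{A weighted form of~\eqref{eqn:sum}.}
Swapping $s_1$ and $s_2$ shows that $\min r_+ = \min r_-$. Hence
$\ex_\pm = K(S \pm U)$, where
\[
  S = \frac{r_0 - \min r_+}{K}, \qquad
  U = w + \frac{\eps}{2}\big(h(z_1)-h(z_2)\big), \qquad
  w = \frac{z_1-z_2}{2}.
\]
In particular, $|U| \le S$. Let
$D(m) = \frac{3}{16} - \frac{13}{16}m + \frac23 m^2$, whose smaller root is
$m_0 = \frac{3}{64}(13-\sqrt{41})$. We claim that for all $\theta \in \Theta$
and $m \in [0,1]$,
\begin{equation}
  \label{eqn:weighted}
  S - m|U| \ge F(m) - 2\eps, \qquad \text{where }
  F(m) := \tfrac{13}{16}(1-m) - D(\min\{m,m_0\}).
\end{equation}

By symmetry, assume $w \ge 0$. Bounding the $y_0$ term of $r_0$ below by its
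tangent gives $r_0 - r^\star \ge KA$, where $A = \frac12(h(z_1)+h(z_2))$.
Evaluating $r_+$ at the $z$-coordinates $(0,0)$ and $(-1,1)$, and using
$0 \le h(\pm1) \le \frac38$, we get
\[
  S \ge A \qquad \text{and} \qquad
  S \ge A + 1 - \tfrac12\big(h(1)+h(-1)\big) - \eps.
\]
Let $a_1$ and $a_2$ be the points of $[0,1]$ nearest to $z_1$ and $-z_2$.
Then $h(z_1) \ge h(a_1) \ge h(1) - \frac38(1-a_1^2)$, and likewise
$h(z_2) \ge h(-1) - \frac38(1-a_2^2)$. Either some $a_j$ equals $1$, or
$a_1 + a_2 \ge 2w$. Therefore
\[
  S + \eps \ge \tfrac58 + \tfrac{3}{16}(a_1^2+a_2^2)
  \ge \min\big\{\tfrac{13}{16},\ \tfrac58 + \tfrac38 w^2\big\}.
\]
If $S + \eps \ge \frac{13}{16}$, then~\eqref{eqn:weighted} follows from
$S - m|U| \ge (1-m)S$. Otherwise
$\frac58 + \frac38 w^2 \le S + \eps < \frac{13}{16}$. In that case
$w < 1/\sqrt2 < \frac{13}{16}$ and $|U| \le w + \eps A \le w + \eps$, so
\[
  S - m|U| + 2\eps - \tfrac{13}{16}(1-m)
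  \ge \tfrac38 w^2 - \tfrac{3}{16} + m\big(\tfrac{13}{16} - w\big).
\]
The right side increases in $m$, and completing the square in $w$ shows that
it is at least $-D(m)$. It is thus at least $-D(\min\{m,m_0\})$, which
proves~\eqref{eqn:weighted}.

\paragraph{Averaging over the posterior.}
Draw $\sigma$ uniformly from $\{\pm1\}$, sample from $P_\sigma$, and let
\[
  m = \big|\E[\sigma \mid \text{sample}]\big|
  = \tanh\Big(\operatorname{artanh}(\eps)\,\Big|\sum_i \omega_i\Big|\Big).
\]
Conditioning on the sample and applying~\eqref{eqn:weighted} gives
\begin{equation}
  \label{eqn:bayes}
  \M \ge \frac{\Lambda}{\sqrt n}\cdot c\,\big(\E F(m) - 2\eps\big).
\end{equation}
The factor multiplying $\Lambda/\sqrt n$ depends only on $n$ and $\mu$. It
remains to show that its limit exceeds $\frac14$ along every sequence with
$n\mu \to \infty$.

The variable $\sigma\sum_i\omega_i$ is a sum of $n$ i.i.d.\ terms in
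$\{-1,0,1\}$, each with mean $\mu\eps$ and variance $\mu(1-\mu\eps^2)$. By the
Lindeberg central limit theorem, $m$ converges in law to $\tanh(c|Z|)$, where
$Z \sim \mathsf{N}(c,1)$. Let $\varphi$ and $\Phi$ be the standard normal
density and distribution function. The density of $|Z|$ is
$f(z) = 2\varphi(c)e^{-z^2/2}\cosh(cz)$, which satisfies
\[
  (1-\tanh(cz))\,f(z) = 2\varphi(z+c)
  \qquad \text{and} \qquad f(z) \le 2\varphi(c).
\]
Since $F$ is continuous and $\eps \to 0$, the factor in~\eqref{eqn:bayes}
converges to
\[
  c\,\E F\big(\tanh(c|Z|)\big)
  \ge \frac{13}{8}\,c\,\Phi(-c)
  - \frac{2\varphi(c)}{1-m_0^2}\int_0^{m_0} D(m)\,dm.
\]
Here $c\,\Phi(-c) > 0.16299$, $2\varphi(c) < 0.5116$, $1-m_0^2 > 0.9043$, and
the integral is less than $0.02571$. The limit therefore exceeds
$0.2648 - 0.0146 > \frac14$. \qed

\end{document}
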